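# Smoothed Regret Analysis of Predictive Control in LTV Systems: Polylogarithmic Windows under Random Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimal control of a linear time-varying (LTV) system can require a prediction window that grows as a power of the condition number κ of the problem. We show that slight random time variation makes this dependence polylogarithmic. Take any bounded, uniformly controllable system, fix its costs and disturbances, and multiply each state matrix by an independent log-normal scalar of log-variance σ² ≤ 1. For convex costs with two-sided quadratic growth, a new controller with $k \gtrsim \sigma^{-2}\log^3(\kappa k)$ exact predictions has expected cost at most $1+O(\log^{3/2}(\kappa k)/(\sigma\sqrt k))$ times the expected offline optimum. For quadratic costs, the expected regret of model predictive control (MPC) with a terminal constraint decays exponentially on the scale $\sigma^{-2}\log^2\kappa$. For large κ, no controller improves this scale. The MPC guarantee extends to general well-conditioned costs, on a longer scale that depends on how far they are from quadratic.

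## 1 Predictive Control: Formulation and Background

Consider the system

$$x_{t+1}=e^{\xi_t}A_tx_t+B_tu_t+w_t,\qquad x_0=0\in\mathbb R^n, \tag{1}$$

with total cost $\sum_{t=1}^T\big(f_t(x_t)+c_t(u_{t-1})\big)$. The *nominal data* $(A_t,B_t,w_t,f_t,c_t)$ are fixed in advance. The *log-gains* $\xi_t$ are independent $N(0,\sigma^2)$ variables, with $0<\sigma\le1$ unless stated otherwise.

A controller with window $k$ knows $T$ and chooses $u_t$ after seeing $(\xi_i,A_i,B_i,w_i,f_{i+1},c_{i+1})$ for all $i<t+k$. The offline optimum OPT sees everything. The *ratio* of a controller ALG is $\mathbb E\,\mathrm{cost}(\mathrm{ALG})/\mathbb E\,\mathrm{cost}(\mathrm{OPT})$. Setting $\sigma=0$ gives the model of Lin, Hu, Sun, Shi, Qu and Wierman [1].

**Earlier work.** Regret that decays exponentially in $k$ is known for time-invariant systems [3, 4]. For LTV systems with well-conditioned costs it was obtained in [1], through a perturbation bound based on banded matrix inverses [7]. Later work treats prediction errors and constraints [2], and random dynamics with quadratic costs [5]. Bougerol [8] proved contraction of Riccati recursions with ergodic coefficients.

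The decay lengths in [1, 2, 5] grow as powers of the conditioning parameters, and that of [1] can be exponential in the controllability index. The lower bound of [6] shows that a power is unavoidable in the worst case. These guarantees therefore say little about stiff penalties or weak actuators.

**Results.** We show that the worst case is fragile, in the sense of smoothed analysis [9]. Below, κ collects the conditioning of the costs and dynamics, and χ measures how far the costs are from quadratic. Both are defined in Section 2. For bounded, uniformly controllable nominal dynamics, the following windows give ratio $1+\varepsilon$, for any $T$ and $0<\varepsilon\le1$.

| Costs | Controller | Sufficient window, up to an absolute constant |
|---|---|---|
| Convex, quadratic growth | Algorithm 1 (Theorem 8) | $\sigma^{-2}\varepsilon^{-2}\log^3\frac{\kappa}{\sigma\varepsilon}$ |
| Well-conditioned | MPC (Theorem 5) | $\sigma^{-2}\sqrt\chi\,\log^2\kappa\,\log(n\kappa)\,\log\frac{n\kappa}{\sigma\varepsilon}$ |
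| Quadratic | MPC (Theorem 5) | $\sigma^{-2}\log^2\kappa\,\log\frac{n\kappa}{\sigma\varepsilon}$ |

Theorem 9 gives lower bounds for all controllers. Ratio 2 needs a window $\Omega(\sqrt\kappa)$ when $\sigma=0$, and $\Omega_\sigma(\log^2\kappa)$ when $\sigma>0$. The last row is optimal for fixed $n$ when κ is large in terms of σ and $\varepsilon\le\kappa^{-8}$.

**Proof structure and credit.** Slowly fading a trajectory in or out gives an exact trajectory for slightly different gains. If a fade by a factor $\mathrm{poly}(\kappa)$ takes much longer than $\sigma^{-2}\log^2\kappa$ steps, the new gains have nearly the same law as the old ones. Both upper bounds come from this observation.

The rescaling is the exponential weighting of Anderson and Moore [10]. Shifting the disorder to erase the effect of boundary conditions is an idea of Aizenman and Wehr [11]. Averaging overlapping plans comes from [12], and telescoping over the window length from [1]. The $\log^2$ scale is familiar from Sinai's random walk [13].

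Section 3 analyzes MPC assuming a perturbation bound, which Section 4 proves. Section 5 treats general convex costs, and Section 6 gives the lower bounds.

## 2 Preliminaries

### 2.1 Assumptions

Write $z_t=(x_t,u_{t-1})$ and $g_t(z_t)=f_t(x_t)+c_t(u_{t-1})$. We use $|\cdot|$ for Euclidean norms, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

**Assumption 1.** Each $g_t$ is convex, and $\frac m2|z|^2\le g_t(z)\le\frac\ell2|z|^2$ with $m>0$.

**Assumption 2.** The nominal matrices satisfy $\|A_t\|\le a$ and $\|B_t\|\le b$. For some $d\ge1$, $\nu>0$ and all $0\le t\le T-d$, the controllability matrix

$$M_t=[A_{t+d-1}\cdots A_{t+1}B_t,\ \dots,\ B_{t+d-1}]$$

satisfies $M_tM_t^\top\succeq\nu^2I$.

These two assumptions are always in force. Define

$$\kappa=\max\{\ell/m,\ (3+a)^d,\ b,\ 1/\nu\},$$

so that $d\le\log\kappa$. We scale the costs so that $m=1$. The letter $C$ denotes absolute constants that may change from line to line.

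Only Sections 3 and 4 use the next assumption.

**Assumption 3.** Each $g_t$ is twice continuously differentiable with $\nabla^2g_t\preceq\ell I$. There are deterministic matrices $H_t$ and a number $1\le\chi\le\kappa$ such that $I\preceq H_t\preceq\nabla^2g_t(z)\preceq\chi H_t$ for all $z$.

Quadratic costs have $\chi=1$, however ill-conditioned they are. If $f_t$ and $c_t$ have Hessian spectra in $[m_f,\ell_f]$ and $[m_c,\ell_c]$, one can take $\chi=\max\{\ell_f/m_f,\ell_c/m_c\}$. This depends neither on the dynamics nor on the relative weight of the two costs.

### 2.2 Paths and crude bounds

A *path* on $(s,t]$ from $x$ is a sequence $z=(z_{s+1},\dots,z_t)$ that obeys the recursion (1) with $x_s=x$. It is *homogeneous* if it obeys the recursion with $w=0$. We write $|z|^2=\sum_i|z_i|^2$.

**Lemma 1 (rescaling).** Let $z$ be a path for log-gains $\zeta_i$ and disturbances $w_i$, and let $\theta_i>0$. Then $(\theta_iz_i)$ is a path for log-gains $\zeta_i+\log(\theta_{i+1}/\theta_i)$ and disturbances $\theta_{i+1}w_i$.

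*Proof.* Multiply the $i$-th equation by $\theta_{i+1}$. ∎

**Lemma 2 (crude bounds).** Set $\xi_i=0$ outside $[0,T)$. For a large absolute constant $C_0$, the variables $K_t=\kappa^{C_0}\exp\big(4\sum_{|i-t|\le d}|\xi_i|\big)$ have the following properties.

(a) For $0\le t\le T-d$ and any $x,x'$, some homogeneous path on $(t,t+d]$ from $x$ to $x'$ satisfies $\kappa|z|^2\le K_t(|x|^2+|x'|^2)$.

(b) For any $x$ and any disturbances, some path on $(s,t]$ from $x$ satisfies

$$\kappa|z|^2\le K_s|x|^2+\sum_{i=s}^{t-1}K_i|w_i|^2.$$

If $t-s\ge2d$, it can be chosen to end at state $0$.

(c) We have $\|K_t\|_{16}\le\bar K:=\kappa^C$, and $|w|^2:=\sum_t|w_t|^2\le\kappa^C\,\mathbb E\,\mathrm{cost}(\mathrm{OPT})$.

*Proof.* (a) Put $\theta_i=\exp(\xi_t+\dots+\xi_{i-1})$. Steer the nominal system from $x$ to $x'/\theta_{t+d}$ using the pseudo-inverse of $M_t$. This path has norm at most $\kappa^C(|x|+|x'|/\theta_{t+d})$. Now multiply it by $\theta$ and apply Lemma 1.

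(b) Superpose one piece for $x$ and one for each $w_i$, which enters at time $i+1$. If at least $d$ steps remain, steer the piece to $0$ as in (a). Otherwise leave it uncontrolled. When the path must end at $0$, cancel each late $w_i$ in advance instead, by steering from $0$ to $-w_i$ on $(i+1-d,i+1]$. This fits because $t-s\ge2d$. Each stage meets $O(d)$ pieces, so Cauchy–Schwarz gives the bound.

(c) The moment bound follows from independence, $\sigma\le1$ and $d\le\log\kappa$. On the event $\xi_t\le0$, which has probability $1/2$, the offline trajectory satisfies

$$|w_t|^2\le3\big(|x^*_{t+1}|^2+a^2|x_t^*|^2+b^2|u_t^*|^2\big).$$

Take expectations and sum over $t$. ∎

## 3 What Does a Random Perturbation Bound Give?

Define the length scale

$$k_0=\begin{cases}\sigma^{-2}\log^2\kappa,&\chi=1,\\ \sigma^{-2}\sqrt\chi\,\log^2\kappa\,\log(n\kappa),&\chi>1.\end{cases}$$

Call a path *optimal* if it has least cost among the paths with the same initial and terminal states.

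**Theorem 3 (perturbation bound).** Under Assumptions 1–3, there are random variables $\lambda_{r,t}\in[0,1]$ with

$$\mathbb E\lambda_{r,t}\le n\kappa^Ce^{-(t-r)/(Ck_0)}$$

and the following property. In every realization, for all $s<r\le t$ and all optimal paths $z,z'$ on $(s,t]$ from a common initial state,

$$\sum_{i=s+1}^r|z_i-z_i'|^2\le\kappa\,\lambda_{r,t}\,|z-z'|^2 .$$

We defer the proof and first apply the bound to the controller $\mathrm{MPC}_k$ for which [1] proves a competitive ratio. At time $t$, this controller minimizes the cost of the next $k$ stages subject to ending at state $0$, and applies the first input. If $t+k\ge T$, it minimizes the remaining cost with a free end.

In some realizations Theorem 3 gives almost no decay. We therefore prove stability separately, using the terminal constraint.

**Lemma 4 (stability).** Under Assumptions 1–3, for $k\ge2d$, the states of $\mathrm{MPC}_k$ satisfy $\sum_{t<T-k}\|x_t\|_{16}^2\le\kappa^Ck\,|w|^2$.

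*Proof.* For $t<T-k$, let $v_t^2$ be $\frac12|x_t|^2$ plus the cost of the plan made at time $t$. Put $\omega_t^2=\sum_{i=t}^{t+k}K_i|w_i|^2$. Lemma 2(b) gives

$$v_t^2\le K_t|x_t|^2+\omega_t^2. \tag{2}$$

Suppose $t+1<T-k$. Drop the first stage of the plan and append a zero stage. Then add the path $\phi$ from $0$ to $0$ that Lemma 2(b) provides for the single disturbance $w_{t+k}$. The result is feasible at time $t+1$, and $\kappa|\phi|^2\le\omega_t^2$.

The dropped stage costs at least $\frac12|x_{t+1}|^2$. The square root of a nonnegative function with κ-Lipschitz gradient is $\sqrt{\kappa/2}$-Lipschitz. Hence, using (2),

$$v_{t+1}\le\big(v_t^2-\tfrac12|x_t|^2\big)^{1/2}+\omega_t\le\alpha_tv_t+2\omega_t,\qquad \alpha_t=\Big(1-\frac1{2K_t}\Big)^{1/2}.$$

Also $v_0\le\omega_0$.

By Jensen's inequality, $\mathbb E\alpha_t^{32}\le\mathbb E\alpha_t^2\le1-1/(2\bar K)$. The $\alpha_t$ at spacing $2d+1$ are independent. So a product of $j$ consecutive $\alpha_t$ has $L^{32}$ norm at most $(1-1/(2\bar K))^{j/(32(2d+1))}$, and these bounds sum over $j$ to at most $\kappa^C$.

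Unroll the recursion, and apply Hölder's inequality followed by Young's convolution inequality. This gives

$$\sum_t\|v_t\|_{16}^2\le\kappa^C\sum_t\|\omega_t\|_{32}^2\le\kappa^Ck|w|^2.\qquad∎$$

**Theorem 5 (MPC).** Under Assumptions 1–3, for every $k\ge2d$,

$$\mathbb E\big[\mathrm{cost}(\mathrm{MPC}_k)-\mathrm{cost}(\mathrm{OPT})\big]\le(n\kappa/\sigma)^C\,e^{-k/(Ck_0)}\,|w|^2 .$$

Consequently, the ratio of $\mathrm{MPC}_k$ is at most $1+(n\kappa/\sigma)^Ce^{-k/(Ck_0)}$.

*Proof.* Let $J_t$ be the offline cost-to-go. The regret is the sum of the terms

$$R_t=g_{t+1}(z_{t+1})+J_{t+1}(x_{t+1})-J_t(x_t)$$

along the MPC trajectory. They vanish for $t\ge T-k$, so fix $t<T-k$.

For $k\le p\le T-t$, let $z^p$ be the plan that $\mathrm{MPC}_p$ would make from $x_t$. Thus $z^{T-t}$ is the offline continuation. Set $\Delta_t=z^k_{t+1}-z^{T-t}_{t+1}$.

Let $\phi$ be the homogeneous path from $0$ that has first stage $\Delta_t$ and is then steered to $0$ by Lemma 2(a). The path $z^{T-t}+\phi$ begins with the MPC step. First-order optimality of $z^{T-t}$ and smoothness give

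$$R_t\le\tfrac\kappa2|\phi|^2\le K_{t+1}|\Delta_t|^2 .$$

By Lemma 2(b),

$$|z^p|^2\le U_{t,p}:=K_t|x_t|^2+\sum_{i=t}^{t+p-1}K_i|w_i|^2 .$$

Both $z^p$ and the restriction of $z^{p+1}$ are optimal on $(t,t+p]$. Telescoping over $p$ and applying Theorem 3 gives

$$|\Delta_t|\le2\sqrt\kappa\sum_{p=k}^{T-t-1}\big(\lambda_{t+1,t+p}\,U_{t,p+1}\big)^{1/2}.$$

Since $\lambda\le1$, we have $\|(\lambda U)^{1/2}\|_4\le(\mathbb E\lambda)^{1/8}\|U\|_4^{1/2}$. Cauchy–Schwarz in $p$ now yields

$$\mathbb ER_t\le\bar K\|\Delta_t\|_4^2\le(n\kappa)^Ck_0\sum_{p=k}^{T-t-1}e^{-p/(Ck_0)}\|U_{t,p+1}\|_4 .$$

For $p\ge k$, Lemmas 2(c) and 4 give $\sum_t\|U_{t,p+1}\|_4\le\kappa^Cp\,|w|^2$. Sum over $p$ and use $k_0\le(n\kappa/\sigma)^C$ to obtain the regret bound. The ratio follows from Lemma 2(c). ∎

## 4 Why Do Random Gains Force Decay?

Write $\langle z,z'\rangle_H=\sum_iz_i^\top H_iz_i'$. For $t\ge s+d$, consider the homogeneous paths on $(s,t]$ from $x$.

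- Let $N_{s,t}(x)$ be the least value of $|z|_H^2$, attained by $z^N$.
- Let $D_{s,t}(x)$ be the least value among paths ending at $0$, attained by $z^D$.

The path $z^N$ is $H$-orthogonal to every homogeneous path from $0$. So the *gap* between the two values is

$$G_{s,t}(x):=D_{s,t}(x)-N_{s,t}(x)=|z^D-z^N|_H^2 .$$

It is a positive semidefinite quadratic form in $x$, determined by $\xi_s,\dots,\xi_{t-1}$.

**Lemma 6 (the gap halves).** There is an integer $L\le C\sigma^{-2}\log^2\kappa$ such that, for fixed $x$ and $s+d\le t\le T-L$,

$$\mathbb E\big[G_{s,t+L}(x)\mid\xi_i,\ i<t\big]\le\tfrac12G_{s,t}(x).$$

Consequently, $\gamma_{s,t}:=\max_{|x|=1}G_{s,t}(x)$ satisfies $\mathbb E\gamma_{s,t}\le4n\bar K\,2^{-(t-s)/L}$ for all $s+d\le t\le T$.

### Step 1: From the gap to the perturbation bound

*Proof of Theorem 3.* The difference $\delta=z-z'$ is a homogeneous path from $0$. Put $\bar H_i=\int_0^1\nabla^2g_i(z_i'+\alpha\delta_i)\,d\alpha$. Subtracting the two optimality conditions shows that $\langle\delta,\phi\rangle_{\bar H}=0$ for every homogeneous path $\phi$ from $0$ to $0$.

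Let $E_r=\sum_{i=s+1}^r\delta_i^\top\bar H_i\delta_i$, which is nondecreasing in $r$. Since $I\preceq\bar H_i\preceq\kappa I$, it suffices to prove $E_r\le\lambda_{r,t}E_t$. If $t-r<d$, take $\lambda_{r,t}=1$.

Otherwise let $r+d\le r'\le t$, and let $x$ be the state of $\delta$ at time $r$, so that $|x|^2\le E_r$. Form $z^N$ and $z^D$ on $(r,r']$ from $x$. Choose $\phi$ equal to $\delta$ up to time $r$, to $z^D$ on $(r,r']$, and to zero afterwards. Orthogonality gives

$$E_r=-\langle\delta,z^D\rangle_{\bar H}, \tag{3}$$

where the inner product is over $(r,r']$.

*Case $\chi=1$.* Here $\bar H=H$. Take $r'=t$. Since $\langle\delta,z^N\rangle_H=|z^N|_H^2\ge0$, equation (3) gives

$$E_r\le\langle\delta,z^N-z^D\rangle_H\le(E_t\,\gamma_{r,t}E_r)^{1/2}.$$

Thus $\lambda_{r,t}=\min\{1,\gamma_{r,t}\}$ works, by Lemma 6.

*Case $\chi>1$.* Put $Y=E_{r'}-E_r$. Because $\delta$ is a candidate path, $N_{r,r'}(x)\le Y$. Hence $|z^D|_{\bar H}^2\le\chi(Y+\gamma_{r,r'}E_r)$.

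Call the block $(r,r']$ *good* if $\gamma_{r,r'}\le\chi^{-1/2}$. On a good block, (3) gives $E_r^2\le\chi Y^2+\sqrt\chi\,YE_r$. Therefore $E_r\le2\sqrt\chi\,Y$, and

$$E_r\le\Big(1-\frac1{3\sqrt\chi}\Big)E_{r'} .$$

By Lemma 6 and Markov's inequality, a block of length $L'=\lceil CL\log(n\kappa)\rceil$ is good with probability at least $1/2$. Disjoint blocks are independent. Place $j=\lfloor(t-r)/L'\rfloor$ disjoint blocks in $(r,t]$, and let $\lambda_{r,t}$ be the product of the contraction factors of the good ones. Then $\mathbb E\lambda_{r,t}\le(1-1/(6\sqrt\chi))^j$, as required. ∎

### Step 2: A small shift of the gains closes the gap

*Proof of Lemma 6.* Set

$$\mu_0=\tfrac18,\qquad\mu_1=8\bar K,\qquad\Lambda_0=\tfrac12\log(\mu_1/\mu_0),\qquad L=\lceil4\Lambda_0^2/\sigma^2\rceil .$$

Note that $L\ge2d$. Condition on the log-gains before time $t$. Write $N,D,G$ for the values with endpoint $t$, and $N',D',G'$ for those with endpoint $t+L$.

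Let $V_\mu(\xi)$ be the minimum of $|z|_H^2+\mu|x_{t+L}|^2$ over homogeneous paths on $(s,t+L]$ from $x$. Paths can be truncated, and a path ending at $0$ can be extended by zero. So for all values of the new gains,

$$N\le N'\le V_\mu\le D'\le D. \tag{4}$$

We split $G'$ at the values $V_{\mu_0}$ and $V_{\mu_1}$.

*The two outer pieces.* Let $\bar y$ be the terminal state of the minimizer for $N'$. By orthogonality, the least cost of ending at $y$ is $N'+(y-\bar y)^\top\Sigma(y-\bar y)$, where $y^\top\Sigma y$ is the least cost of going from $0$ to $y$. The last stage alone gives $\Sigma\succeq I$, and Lemma 2(a) gives $\Sigma\preceq K_{t+L-d}I$. Now

$$G'=\bar y^\top\Sigma\bar y,\qquad V_\mu-N'=\bar y^\top\mu\Sigma(\Sigma+\mu I)^{-1}\bar y .$$

Comparing eigenvalues and using $G'\le G$, we get

$$V_{\mu_0}-N'\le G/8,\qquad D'-V_{\mu_1}\le K_{t+L-d}\,G/\mu_1 .$$

The variable $K_{t+L-d}$ is independent of the conditioning. So the second piece has conditional mean at most $G/8$.

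*The middle piece.* Let $\eta_i=\Lambda_0/L$ for $t\le i<t+L$, and $\eta_i=0$ otherwise. Multiply the minimizer for $V_{\mu_0}(\xi)$ by $\theta_i=\exp(-(i-t)_+\Lambda_0/L)$. By Lemma 1, the result is a homogeneous path from $x$ for the log-gains $\xi-\eta$. Its running cost is no larger, and its terminal state has shrunk by the factor $e^{-\Lambda_0}$. Hence

$$V_{\mu_1}(\xi-\eta)\le V_{\mu_0}(\xi).$$

The conditional laws of $\xi$ and $\xi-\eta$ are Gaussian, and their total variation distance is at most

$$\frac{|\eta|}{2\sigma}=\frac{\Lambda_0}{2\sigma\sqrt L}\le\frac14 .$$

By (4), $V_{\mu_1}$ takes values in a fixed interval of length $G$. Therefore, conditionally,

$$\mathbb E\big[V_{\mu_1}(\xi)-V_{\mu_0}(\xi)\big]\le\mathbb E\big[V_{\mu_1}(\xi)-V_{\mu_1}(\xi-\eta)\big]\le G/4 .$$

The three bounds add up to $G/2$.

For the last claim, start from $G_{s,s+d}(x)\le K_s|x|^2$ and iterate, using that $G_{s,t}$ is nonincreasing in $t$. Then bound $\gamma_{s,t}$ by the trace of $G_{s,t}$. ∎

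## 5 How to Handle Arbitrary Convex Costs?

For a stiff penalty such as $\frac12|x|^2+\frac{\ell-1}2\,\mathrm{dist}(x,\mathcal X)^2$, with $\mathcal X$ a closed convex set containing $0$, the curvature can vary by a factor $\ell$. Theorem 5 then offers no polylogarithmic window. We now drop Assumption 3.

The new controller cross-fades between overlapping plans. Such a mixture would normally violate the dynamics. We prevent this by making each plan for slightly altered gains.

Let $h=\lfloor k/2\rfloor$ and $\Lambda=C_1\log(\kappa k)$, where $C_1$ is a large absolute constant. Define

$$\psi(i)=\frac1{1+e^{\Lambda(1-2i/h)}},\qquad
\theta^j_t=\begin{cases}\psi(t-(j-1)h),&(j-1)h<t\le jh,\\1-\psi(t-jh),&jh<t\le(j+1)h,\\0,&\text{otherwise.}\end{cases}$$

Then $\sum_{j\ge0}\theta_t^j=1$ for all $t\ge1$.

Window $j$ is $(s_j,t_j]$, where $s_j=\max\{0,(j-1)h\}$ and $t_j=\min\{T,(j+1)h\}$. We use only the windows with $s_j<T$. The *tilt* of window $j$ is

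$$\eta^j_t=\log(\theta_t^j/\theta^j_{t+1})\quad\text{for }s_j<t<t_j,\qquad\eta^j_t=0\quad\text{otherwise.}$$

For any sequence $\zeta$ of log-gains, let

$$\Phi_j(\zeta)=\min_z\sum_{t=s_j+1}^{t_j}\theta^j_t\,g_t(z_t). \tag{5}$$

The minimum is over paths from $0$ with log-gains $\zeta$ and disturbances $w$. The path must end at $0$ if $t_j<T$. For $h\ge2d$ the problem is feasible by Lemma 2(b), and we take the minimizer of least norm.

**Algorithm 1 (tilted averaging).** At time $s_j$, compute the minimizer $z^j$ for $\Phi_j(\xi+\eta^j)$. At time $t$, apply $u_t=\sum_j\theta^j_{t+1}u^j_t$.

Each plan needs at most $k$ predictions, and at most two plans are active at any time. The algorithm does not need to know σ.

**Lemma 7 (exact gluing).** If $h\ge2d$, then in every realization Algorithm 1 costs at most $\sum_j\Phi_j(\xi+\eta^j)$.

*Proof.* By Lemma 1, $(\theta^j_tz^j_t)$ obeys the dynamics with the true log-gains $\xi$ and the disturbances $\theta^j_{t+1}w_t$. The boundary conditions let us extend it by zero to $(0,T]$. These disturbances sum over $j$ to $w$, so the actual trajectory is $z_t=\sum_j\theta_t^jz^j_t$. The bound follows from the convexity of $g_t$. ∎

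**Theorem 8 (general convex costs).** Under Assumptions 1 and 2, if $k\ge C\sigma^{-2}\log^3(\kappa k)$, then

$$\mathbb E\,\mathrm{cost}(\text{Algorithm 1})\le\Big(1+\frac{C\log^{3/2}(\kappa k)}{\sigma\sqrt k}\Big)\,\mathbb E\,\mathrm{cost}(\mathrm{OPT}).$$

*Proof.* Put $\beta=5\Lambda/(\sigma\sqrt k)$. The hypothesis on $k$ ensures that $h\ge4d$ and $\beta\sqrt\Lambda\le1$.

*Compare the untilted plans with OPT.* Let $z^*$ be an offline optimal trajectory. Write $g_t^*=g_t(z_t^*)$ and $g_0^*=0$. Restrict $z^*$ to window $j$, and make it feasible for $\Phi_j(\xi)$ by two corrections.

- If $s_j>0$, add a homogeneous path from $-x^*_{s_j}$ to $0$ on the first $d$ stages, using Lemma 2(a). If fewer than $d$ stages remain before $T$, use Lemma 2(b) with a free end.
- If $t_j<T$, add a homogeneous path from $0$ to $-x^*_{t_j}$ on the last $d$ stages.

Since $d\le h/4$, the corrections do not overlap, and every corrected stage has $\theta_t^j\le e^{-\Lambda/2}$. A stage with correction $\phi_t$ costs at most $2\kappa g_t^*+\kappa|\phi_t|^2$. With $\hat K_j=\max\{K_{s_j},K_{t_j-d}\}$, it follows that

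$$\Phi_j(\xi)\le\sum_{t=s_j+1}^{t_j}\theta_t^jg_t^*+6e^{-\Lambda/2}\hat K_j\sum_{t=s_j}^{t_j}g_t^* . \tag{6}$$

Lemma 2(b) and (c) also give the crude bound

$$\|\Phi_j(\xi)\|_4\le\bar K\sum_{t=s_j}^{t_j-1}|w_t|^2. \tag{7}$$

*Remove the tilt.* Both $\log\psi$ and $\log(1-\psi)$ are $(2\Lambda/h)$-Lipschitz, and $\psi(h)=1-\psi(0)$. So $|\eta_t^j|\le2\Lambda/h$, and $|\eta^j|/\sigma\le\beta$. The Gaussian shift formula gives

$$\mathbb E\,\Phi_j(\xi+\eta^j)=\mathbb E\big[\mathcal L_j\,\Phi_j(\xi)\big],\qquad
\mathcal L_j=\exp\Big(\frac{\langle\eta^j,\xi\rangle}{\sigma^2}-\frac{|\eta^j|^2}{2\sigma^2}\Big).$$

Here $\|\mathcal L_j\|_4\le e^{3\beta^2/2}\le C$.

Let $\Omega_j$ be the event that $\mathcal L_j\le e^{\beta\sqrt\Lambda}$ and $\hat K_j\le e^{\Lambda/4}$. The Gaussian tail bound and Markov's inequality give

$$\Pr(\Omega_j^c)\le e^{-\Lambda/2}+2\bar Ke^{-\Lambda/4}.$$

Use (6) on $\Omega_j$. On its complement, use (7) and Hölder's inequality with exponents $4,4,2$. Each $t$ lies in at most three of the intervals $[s_j,t_j]$. Summing over $j$, Lemmas 7 and 2(c) give

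$$\mathbb E\,\mathrm{cost}(\text{Algorithm 1})\le\Big(e^{\beta\sqrt\Lambda}\big(1+18e^{-\Lambda/4}\big)+\kappa^Ce^{-\Lambda/8}\Big)\,\mathbb E\,\mathrm{cost}(\mathrm{OPT}).$$

The constant $C$ here does not depend on $C_1$. Choose $C_1$ so that $18e^{-\Lambda/4}$ and $\kappa^Ce^{-\Lambda/8}$ are both at most $1/k$. Since $e^{\beta\sqrt\Lambda}\le1+2\beta\sqrt\Lambda$, the theorem follows. ∎

In particular, convex state and input sets that contain the origin can be imposed as soft constraints, with a window polylogarithmic in the penalty weight. No constraint qualification is needed.

## 6 How Long Must the Window Be?

**Theorem 9 (lower bounds).** Let $\kappa\ge4$ and $k\ge1$, and consider any controller with window $k$, possibly randomized. In each case below, there is a scalar instance with quadratic costs and condition number κ on which its ratio is at least:

(a) $\sqrt\kappa/(2k+2)$, if $\sigma=0$;

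(b) $\log\kappa/(C_\sigma\sqrt k)$, if $0<\sigma\le1$, where $C_\sigma$ depends only on σ;

(c) $1+\kappa^{-4}\exp\big(-160\,\sigma^2k/\log^2\kappa-4k\kappa^{-1/4}\big)$, if $0<\sigma\le1$.

Part (a) is the familiar deterministic obstruction (compare [6]), included for contrast. If $4\kappa^{-1/4}\le\sigma^2/\log^2\kappa$ and $\varepsilon\le\kappa^{-8}$, part (c) shows that ratio $1+\varepsilon$ requires $k\ge\sigma^{-2}\log^2\kappa\,\log(1/\varepsilon)/322$. This matches Theorem 5.

*Proof.* Take $A_t=B_t=1$ and $c_t(u)=\frac\kappa2u^2$. Let $f_t(x)=\frac12x^2$ for $t<T$, and $f_T(x)=\frac\kappa2x^2$. The only disturbance is $w_{T-1}=\pm1$. OPT has the same cost for both signs, so it suffices to bound the controller's cost averaged over the sign. Put $W=\frac18\log\kappa$.

For (a) and (b), take $T=\lceil\sqrt\kappa\rceil$. Both claims are trivial when $k>T$, provided $C_\sigma\ge2$, so assume $k\le T$. Define

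$$S_j=\xi_{T-1}+\dots+\xi_{T-j},\qquad Z_k=\sum_{j=0}^{k-1}e^{2S_j}.$$

We have $x_T-\sum_{j<k}e^{S_j}u_{T-1-j}=e^{S_k}x_{T-k}+w_{T-1}$, and $x_{T-k}$ does not depend on the sign. By Cauchy–Schwarz, the controller's cost averaged over the sign is at least

$$\frac{\kappa}{2(1+Z_k)}. \tag{8}$$

(a) Here $Z_k=k$. The constant input $-w_{T-1}/T$ costs at most $\sqrt\kappa$.

(b) We first show that $\mathbb E[1/Z_k]\ge1/(C_\sigma\sqrt k)$, an estimate that goes back to Kozlov [14]. Extend $S$ to an infinite Gaussian walk. In law, $Z_{j+1}$ equals $1+e^{2\xi}Z_j$ with an independent $\xi\sim N(0,\sigma^2)$. Hence

$$\mathbb E\log Z_{j+1}-\mathbb E\log Z_j\le e^{2\sigma^2}\,\mathbb E[1/Z_j].$$

Also $0\le\log Z_j-2\max_{i<j}S_i\le\log j$. Kac's formula [15] states that $\mathbb E\max_{0\le i<j}S_i=\sum_{i=1}^{j-1}\mathbb E[S_i^+]/i$, and here $\mathbb E[S_i^+]/i=\sigma(2\pi i)^{-1/2}$. Summing over $k\le j<4k$ gives

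$$3ke^{2}\,\mathbb E[1/Z_k]\ge\sigma\sqrt k-\log k.$$

This proves the estimate for large $k$, and positivity covers the remaining values. By (8), the controller pays at least $\kappa/(C_\sigma\sqrt k)$ in expectation.

To bound OPT, let $M=S_{j^*}$ be the maximum of the walk over the indices $j<T$ that precede its first drop below $-W$. Use the single input $u_{T-1-j^*}=-w_{T-1}e^{-M}$. Then $x_T=0$ and $|x_t|\le e^W$ throughout, so

$$\mathrm{cost}(\mathrm{OPT})\le\tfrac\kappa2e^{-2M}+\kappa^{3/4}.$$

Let $y\ge0$. If $M\le y$, then the walk either leaves $[-W,y]$ through the bottom or is still inside at time $T-1$. The first event has probability at most $(y+1)/W$, by optional stopping and because a Gaussian step overshoots by at most σ on average. The second has probability at most $(W+y)/(\sigma\sqrt{T-1})$. Therefore

$$\mathbb Ee^{-2M}=\int_0^\infty2e^{-2y}\Pr(M\le y)\,dy\le\frac{C_\sigma}{\log\kappa}.$$

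So $\mathbb E\,\mathrm{cost}(\mathrm{OPT})\le C_\sigma\kappa/\log\kappa$, which proves (b).

(c) Take $T=k+1$, so that $u_0$ is chosen without knowledge of the sign. The total cost is κ-strongly convex in the inputs, and $u_0^*$ is odd in the sign. So the regret averaged over the sign is at least $\frac\kappa2(u_0^*)^2$. Zero input shows that $\mathrm{cost}(\mathrm{OPT})\le\kappa/2$.

Let $q_t=\exp\big(2\sum_{i<t}\xi_i\big)$, and consider the event that $\kappa^{-1/4}\le q_t\le\kappa^{1/4}$ for all $t\le T$. Embed the walk in $\sigma\mathsf B$, where $\mathsf B$ is a Brownian motion. Stop the martingale $e^{\pi^2\sigma^2t/(8W^2)}\cos(\pi\sigma\mathsf B_t/(2W))$ when $|\sigma\mathsf B_t|$ reaches $W$. This shows that the event has probability at least

$$e^{-\pi^2\sigma^2T/(8W^2)}\ge e^{-160\sigma^2k/\log^2\kappa}.$$

Take $w_{T-1}=-1$. Define $y_t$ by $y_0=0$ and $u^*_{t-1}=\sqrt{q_t}\,(y_t-y_{t-1})$, so that $x_t^*=\sqrt{q_t}\,y_t$ for $t<T$. With $p_t=\kappa q_t(y_t-y_{t-1})$, the optimality conditions are

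$$p_{t+1}=p_t+q_ty_t\quad(1\le t<T),\qquad p_T+\kappa q_Ty_T=\kappa\sqrt{q_T}.$$

For $t\ge1$, all $p_t$ and $y_t$ have the sign of $p_1$, which is positive by the last equation.

On the event above, $P_t=p_t+\sqrt\kappa\,y_t$ satisfies $P_1\le2p_1$ and $P_{t+1}\le(1+\kappa^{-1/4})^2P_t$. The terminal condition forces $P_T\ge1$. Thus $p_1\ge\frac12e^{-2k\kappa^{-1/4}}$, and

$$\tfrac\kappa2(u_0^*)^2=\frac{p_1^2}{2\kappa q_1}\ge\tfrac18\kappa^{-5/4}e^{-4k\kappa^{-1/4}}.$$

Multiply by the probability of the event and divide by $\kappa/2$. ∎

## 7 What Remains Open?

- **The window at constant accuracy.** For fixed σ and general convex costs, the window needed for ratio 2 lies between $\log^2\kappa$ and $\log^3\kappa$, up to constants. We do not determine the power, or the best dependence on ε.
- **MPC far from quadratic costs.** Theorem 5 has a factor $\sqrt\chi$, which Algorithm 1 avoids at the price of a polynomial rate. We do not prove that this trade-off is necessary.
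- **Other kinds of variation.** Our guarantees hold in expectation, for Gaussian log-gains, exact predictions and nominal data fixed in advance. Markov switching, inexact predictions and hard constraints are not covered.
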